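# The Limits of Dynamic Belief Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert learns privately, over time, about an outcome that is eventually made public. Chambers and Lambert show how to elicit his beliefs of every order. We ask whether one protocol can elicit all of his information that matters for dynamic decision problems with bounded Borel payoffs. On a countable set of dates, such a protocol exists for all experts if and only if the dates are well ordered. In continuous time, represented by a dense set of dates, none exists, even for a binary outcome. There is a random pair of experts with identical beliefs, one strictly better informed, whom any given protocol almost surely rewards equally. The value that beliefs miss is at most the probability that the expert meets an infinite regress of surprises. When the outcome reveals his past beliefs, this bound is exact, and no protocol improves on it in the worst case. Beliefs miss nothing if signals arrive finitely often, or if their joint law with the outcome has a density with respect to independent Lévy noise.

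Keywords: Elicitation; Belief hierarchy; Continuous time; Comparison of experiments.

## 1 Introduction

A decision maker (she) consults an expert (he) in order to use what he knows. In a static problem, a strictly proper scoring rule gets him to report his belief about the outcome, and nothing else he knows is of use to her. One contract therefore serves every decision she might face.

Chambers and Lambert (2017) extend this theory to an expert who learns over time. His belief becomes a *belief tree*: a belief about the beliefs he will hold later, and so on down to the outcome. They construct protocols that elicit these trees, first with finitely many dates and then in continuous time. In continuous time, they count a protocol as successful when it reveals all belief trees, on the ground that the trees carry the relevant information.

This paper takes up the question behind that definition. Is there a protocol whose reports are as useful, in every dynamic decision problem, as the expert's own signals?

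In continuous time there is not. Two experts can hold the same beliefs of every order, at every date, while one of them can carry out a course of action that the other cannot. No richer protocol repairs this. There is a fixed distribution over experts such that, under any given protocol, almost every expert can discard a valuable signal at no cost to himself.

We also measure the failure. Say that the expert is *surprised* between two dates if, at the first, he gave probability at most one half to the path his beliefs then follow up to the second. Let $\gamma$ be the probability of an infinite chain of surprises, each earlier than the one before. This number can be computed from his initial report.

Our first main result, Theorem 1, shows that for payoffs in $[0,1]$, the reports obtained by the Chambers–Lambert method are worth at most $\gamma$ less than the expert's signals. Our second, Theorem 2, is a converse. Suppose that his past beliefs can be reconstructed from the outcome, as when the outcome is a price path that he watches. Then every protocol loses at least $\gamma$ on some expert with those beliefs. For a Poisson path $\gamma=0$, and for a Brownian path $\gamma=1$.

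Theorem 3 shows that the impossibility persists with a binary outcome, and with decision problems built from finite menus of menus. It follows that a universal protocol exists exactly when the dates are well ordered. The same condition is necessary and sufficient for a strictly increasing numerical index of information, and for a measurable type that identifies an expert up to payoff equivalence. Finally, Theorem 4 shows that belief trees do suffice in standard models of noisy learning, such as observing a Brownian motion with unknown drift.

Two restrictions matter. The negative results concern protocols that do not depend on the decision maker's problem, and they use problems with hard constraints, whose payoffs are Borel but discontinuous. Also, the exact formula requires that beliefs be recoverable from the outcome. Without that assumption we give sufficient conditions and a counterexample, but no expert-by-expert characterization.

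Section 2 presents an example. Section 3 contains the model and main results, and Section 4 treats noisy signals. Proofs are in the Appendix.

### Related Literature

Scoring rules go back to Brier (1950) and Savage (1971). The closest work is Chambers and Lambert (2017), whose finite-horizon theorem we use. Their continuous-time theorem asserts that belief trees can be elicited, and nothing here contradicts it. The supplement to the published version shows that the trees suffice for decisions under regularity conditions. Karni (2020) elicits second-order beliefs, and Li and Libgober (2023) study incentives to acquire information over time.

Belief trees are a form of the adapted distribution of Hoover and Keisler (1984). The "plans" in our proofs are the causal garblings of Greenshtein (1996) and de Oliveira (2018), or the weak controls of stochastic control. Beiglböck and Lacker (2018) show that adapted processes approximate them weakly. It is well known that they cannot always be carried out exactly. The first half of Section 2 is the example of Tsirelson (1975), in the discrete form studied by Yor (1992); see Émery and Schachermayer (2001) for the related theory of Vershik. That example shows that one particular summary of information is incomplete. Our contribution is the impossibility for all protocols, its exact size, and its extension to a binary outcome.

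Several ideas come from elsewhere. The strategies in Theorem 1 resemble the inertial strategies of Bergin and MacLeod (1993) and the successive forecasts of Hardin and Taylor (2008). The condition $\gamma=0$ is akin to the jumping filtrations of Jacod and Skorohod (1994). Theorem 3 uses one-time authentication codes (Wegman and Carter, 1981; den Boer, 1993), chained in the spirit of Gemmell and Naor (1993). Gensbittel, Pęski and Renault (2022) use chains of cross-checked reports in zero-sum games. Our conclusions have counterparts in Ely and Pęski (2006), on the insufficiency of belief hierarchies in games, in Heifetz and Samet (1998), on the absence of a universal knowledge space, and in Debreu (1954), on orders with no numerical representation.

## 2 A Simple Example

Information arrives at the dates $t_n=1/(n+1)$, $n\ge1$. A larger index means an earlier date, and there is no first arrival. The outcome is a sequence $X=(\xi_1,\xi_2,\dots)$ of independent fair signs, which we call shocks.

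One expert learns $\xi_n$ at $t_n$. A second expert also sees the position $Y_n$ of a switch that flips at each negative shock:

$$Y_n=Y_{n+1}\,\xi_n .$$

To construct it, take an independent fair sign $\eta$ and let $Y_n=\eta\,\xi_1\cdots\xi_{n-1}$.

At $t_n$, the second expert knows the past shocks and $Y_n$, from which the earlier positions follow. Since $Y_n$ is independent of $X$, the two experts have the same belief about $X$. For the same reason they have the same belief about their future beliefs, and so on at every order.

Now consider choosing a sign $a_n$ at each $t_n$, with payoff 1 if $a_n=a_{n+1}\xi_n$ for all $n$, and 0 otherwise. The second expert wins for sure by copying the switch. The first wins with probability zero. To see this, let $M_N=a_{N+1}\xi_N\cdots\xi_1$. His action $a_{N+1}$ does not depend on $\xi_N$, so $M_N$ is orthogonal to every function of $\xi_1,\dots,\xi_{N-1}$. Hence $M_N\to0$ weakly in $L^2$. On the winning event $C$ we have $M_N=a_1$, so

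$$\mathbf P(C)=\mathbf E[\mathbf 1_C\,a_1M_N]\to0 .$$

Tossing his own coins does not help him, because the argument applies to each realization of the coins.

The elicitor could reward this switch by adding the problem to her protocol. However, every set of dates defines another switch, which responds only to the shocks at those dates. There are uncountably many switches, and we will show that an expert can follow only countably many.

Draw an infinite list of switches independently at random, and give them all to an expert. Removing the first cannot raise his payoff in a protocol. It also leaves the distribution of the list unchanged. So, almost surely, his payoff does not change at all. Yet he can no longer solve the problem attached to the first switch.

## 3 Main Results

### 3.1 Model

The *calendar* is a countable set $D\subset[0,1)$ containing $0$. The outcome $X$ takes values in a Polish space $\mathcal X$ with at least two points, and is revealed at time 1. All signal and action spaces are nonempty standard Borel spaces.

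An *expert* is a joint law $P$ of $X$ and signals $S=(S_t)_{t\in D}$, with $S_0$ constant. He knows $P$, and at date $t$ his information is $\mathcal F_t=\sigma(S_{\le t})$. Continuous time is the case of a dense calendar. Indeed, a right-continuous process is determined by its values on $D$, and it is adapted to a right-continuous filtration as soon as it is adapted on $D$.

A *decision problem* consists of action sets $A_t$ and a Borel payoff $u:\prod_tA_t\times\mathcal X\to[0,1]$. A *strategy* chooses each $a_t$ as a Borel function of $S_{\le t}$. The *value* $v(P,u)$ is the supremum of expected payoffs over strategies. Independent randomization does not raise it, by Fubini's theorem. We write $P\succeq Q$ if $v(P,u)\ge v(Q,u)$ for all $u$, and call $P$ and $Q$ *equivalent* if equality always holds.

A *protocol* $\Pi$ is a decision problem whose actions are messages. The initial message may describe $P$, and secret randomization by the elicitor is averaged into the payoff. The *transcript* of a strategy is the joint law of $X$ and the messages. It is itself an expert, whose signals are the messages.

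**Definition 1** *The loss $\ell(\Pi,P)$ is the supremum of $v(P,u)-v(R,u)$ over all decision problems $u$ and all transcripts $R$ of strategies that are optimal for $P$ in $\Pi$. If there is no optimal strategy, the loss is 1. The protocol is complete for $P$ if the loss is 0.*

Taking the worst optimal strategy expresses the usual demand for strict incentives.

### 3.2 The Belief Protocol

For finite $F\subseteq D$, define belief trees recursively by

$$B^{\varnothing}=X,\qquad B^F=\operatorname{Law}\big(B^{F\setminus\{t\}}\mid\mathcal F_t\big)\quad\text{where }t=\min F .$$

Thus $B^F$ lies in the iterated space of distributions $\Delta^{|F|}(\mathcal X)$. Let $B_t$ be the list of all $B^F$ with $\min F=t$. Two experts have *the same beliefs* if they have the same $B_0$. By Lemma 1 in the Appendix, they then induce the same law of $(X,B)$. We denote that law by $P^B$. It is the expert who observes only his own beliefs.

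We use the following result (Chambers and Lambert, 2017, Theorem 1 and Corollary 1).

> For every $k$ there is a measurable payoff rule $\Delta^k(\mathcal X)\times\dots\times\Delta^1(\mathcal X)\times\mathcal X\to[0,1]$ with this property: after any past reports, an expert who will be truthful later earns strictly more by reporting his current tree than by reporting any other.

By backward induction, a strategy is optimal under such a rule if and only if it is almost surely truthful.

Run one such rule for each finite set of dates containing $0$, and average the payoffs with positive weights. We call the result the *belief protocol* $\Pi^*$. Up to repeated entries, its only optimal transcript is $P^B$. The elicitor learns this law from the initial report.

### 3.3 Sufficiency

For dates $s\le t$, let $q(s,t)$ be the probability that the expert assigned at $s$ to the belief history $B_{\le t}$ that is then realized.

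**Definition 2** *An infinite regress of surprises is a sequence of dates $t_1>t_2>\cdots$ with $q(t_{n+1},t_n)\le 1/2$ for all $n$. The sequence may depend on the realization. We denote by $\gamma(P)$ the probability that one exists.*

The number $\gamma(P)$ depends only on the expert's beliefs.

**Theorem 1** *For every expert $P$, we have $\ell(\Pi^*,P)\le\gamma(P)$. Moreover, the values of any two experts with the beliefs of $P$ differ by at most $\gamma(P)$ in every decision problem.*

The proof is in Appendix A.2. The decision maker tries to imitate the expert's actions from his reported beliefs. If each date had a next one, she could draw each action given the previous ones. In continuous time she may have no place to start. Instead, she forecasts his beliefs, draws a whole course of action suited to the forecast, and follows it until he is surprised. She then starts again. This procedure, continued transfinitely, stalls only at an infinite regress.

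### 3.4 Impossibility

**Definition 3** *The beliefs of $P$ conceal $\delta$ if there is a random pair of experts $(P^+,P^-)$ such that:*

1. *both have the beliefs of $P$, and $P^+$ observes all the signals of $P^-$;*
2. *almost surely, $v(P^+,u)\ge v(P^-,u)+\delta$ for some decision problem $u$;*
3. *for every protocol $\Pi$, almost surely, $v(P^+,\Pi)=v(P^-,\Pi)$.*

The distribution of the pair is fixed before the protocol is chosen. If $P^-$ has an optimal strategy in $\Pi$, that strategy is also optimal for $P^+$, and its transcript is worth no more than $P^-$. So every protocol almost surely loses at least $\delta$ on one of the two experts.

Say that beliefs are *verifiable* if $B$ is almost surely a Borel function of $X$. This holds whenever the signals are functions of the outcome.

**Theorem 2** *If the beliefs of $P$ are verifiable, they conceal $\gamma(P)$. Consequently,*

$$\min_{\Pi}\ \sup_{Q}\ \ell(\Pi,Q)=\gamma(P),$$

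*where $Q$ ranges over the experts with the beliefs of $P$. The belief protocol attains the minimum.*

For example, let $D$ be dense and let the expert watch a Brownian path $X$. Then $q(s,t)=0$ for all $s<t$, so $\gamma=1$.

One might hope that a small outcome space removes the difficulty, since infinitely many shocks can no longer be checked against the outcome. It does not.

A *menu problem* has finite action sets at dates $t_1>t_2>\cdots$. The action at $t_{n+1}$ determines a nonempty menu of actions allowed at $t_n$. The last action, at $t_1$, determines a security, that is, a function of $X$. The payoff is that of the security if all menus were respected, and zero otherwise. These are the finite menus of menus of Chambers and Lambert, except that there is no first choice.

**Theorem 3** *Suppose that $D$ is not well ordered. For a binary outcome, there is an expert whose beliefs conceal $2^{-14}$. For every $\varepsilon>0$, there is a finite outcome space and an expert whose beliefs conceal $1-\varepsilon$. In both cases, the problems in Definition 3 can be taken to be menu problems.*

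We have not optimized the binary constant. In the construction, each signal carries a tag that can be checked against the next signal. A false report at any date then forces, with high probability, false reports at all later dates. The last report is disciplined by the outcome. In this way a single bit certifies infinitely many shocks at once. Theorems 2 and 3 are proved in Appendices A.3–A.5.

For the next statement, code all signals in $[0,1]$, so that experts form a standard Borel space.

**Corollary 1** *For any calendar $D$ and outcome space $\mathcal X$, the following are equivalent.*

1. *$D$ is well ordered.*
2. *Any two experts with the same beliefs are equivalent.*
3. *Some protocol is complete for all experts.*
4. *There is a real function $\phi$ such that $P\succeq Q$ implies $\phi(P)\ge\phi(Q)$, with strict inequality unless $P$ and $Q$ are equivalent.*
5. *There is a Borel map $\Phi$ into a standard Borel space such that $\Phi(P)=\Phi(Q)$ exactly when $P$ and $Q$ are equivalent.*

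The failure of the last condition means that, in continuous time, no measurable enrichment of belief trees captures exactly the payoff-relevant information.

### 3.5 Discussion

**Random Arrival Times.** Suppose that the expert receives finitely many signals, at random times, with an arbitrary joint law. Then $\gamma=0$. Given the history at his latest arrival, or at time 0, let $G(t)$ be the probability of no further arrival by $t$. If $s<t$ both precede the next arrival, then almost surely $G(t)>0$ and $q(s,t)\ge G(t)/G(s)$. A decreasing sequence of dates eventually stays between two arrivals, and $G(t_n)$ then increases to a positive limit. Hence $q(t_{n+1},t_n)\to1$, and the belief protocol is complete.

**The Class of Protocols.** The argument against condition 4 in Appendix A.6 uses only that the expert's maximal payoff is a real number that does not fall when he gets more signals. It therefore also rules out interactive schemes, reports at all real times, unbounded payments with finite values, and audits of the expert's beliefs.

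**The Class of Decision Problems.** If the action and outcome spaces are compact and $u$ is continuous in the product topology, then $u$ is a uniform limit of payoffs involving finitely many dates. Theorem 1, applied to finite calendars, shows that beliefs determine its value. In a menu problem, the payoff depends only on the last action and the outcome, subject to a closed feasibility constraint. The constraint is what creates the gap.

**Costly Information.** With strict incentives, scaling up a protocol can induce an expert to buy information. For the pairs above, the reward for the additional signals is zero at every scale. The decision maker can still reward them by writing her own problem into the contract. She cannot use one contract for all problems.

## 4 Results for Noisy Signals

Many continuous-time models have $\gamma=1$ but beliefs that are not verifiable. The next result covers a broad class of them.

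Let $S_t=(Z_s)_{s\le t}$, where $Z$ is an $\mathbb R^d$-valued process on $[0,1]$ with càdlàg paths and $Z_0=0$. Call the expert *noisy* if

$$\operatorname{Law}(X,Z)\ \ll\ \operatorname{Law}(X)\otimes\Lambda$$

for the law $\Lambda$ of some Lévy process.

This holds if $dZ_t=\mu_t\,dt+dW_t$, where $W$ is a Brownian motion independent of $(X,\mu)$ and $\int_0^1|\mu_t|^2dt<\infty$. When $\mathcal X$ is finite, it holds whenever $\operatorname{Law}(Z)\ll\Lambda$, even if $Z$ determines $X$.

**Theorem 4** *Let $D$ be dense and let $P$ be noisy. Then all experts with the beliefs of $P$, noisy or not, are equivalent. The belief protocol is complete for each of them.*

The proof is in Appendix B. A noisy signal can be replayed with a short delay without much change in its joint law with the outcome. The delay gives the decision maker enough notice to act on a finite grid, where beliefs suffice. In the Brownian example after Theorem 2, the outcome would expose any such delay.

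## 5 Conclusion

With well-ordered dates, eliciting an expert's beliefs is the same as eliciting his useful information. With any other countable calendar, the first is possible and the second is not. For verifiable beliefs, the worst-case gap is the probability of an infinite regress of surprises. The gap vanishes for finitely many arrivals and for noisy Lévy signals. An exact formula for beliefs that are not verifiable remains open.

## References

Beiglböck, M. and D. Lacker (2018): "Denseness of Adapted Processes among Causal Couplings," working paper.

Bergin, J. and W.B. MacLeod (1993): "Continuous Time Repeated Games," *International Economic Review*, 34, 21–37.

Brier, G.W. (1950): "Verification of Forecasts Expressed in Terms of Probability," *Monthly Weather Review*, 78, 1–3.

Chambers, C.P. and N.S. Lambert (2017): "Dynamic Belief Elicitation," working paper of April 24, whose numbering we follow. Revised version in *Econometrica*, 89 (2021), 375–414.

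Debreu, G. (1954): "Representation of a Preference Ordering by a Numerical Function," in *Decision Processes*. Wiley.

den Boer, B. (1993): "A Simple and Key-Economical Unconditional Authentication Scheme," *Journal of Computer Security*, 2, 65–71.

de Oliveira, H. (2018): "Blackwell's Informativeness Theorem Using Diagrams," *Games and Economic Behavior*, 109, 126–131.

Ely, J.C. and M. Pęski (2006): "Hierarchies of Belief and Interim Rationalizability," *Theoretical Economics*, 1, 19–65.

Émery, M. and W. Schachermayer (2001): "On Vershik's Standardness Criterion and Tsirelson's Notion of Cosiness," *Séminaire de Probabilités XXXV*.

Gemmell, P. and M. Naor (1993): "Codes for Interactive Authentication," *CRYPTO '93*.

Gensbittel, F., M. Pęski and J. Renault (2022): "Value-Based Distance Between Information Structures," *Theoretical Economics*, 17.

Greenshtein, E. (1996): "Comparison of Sequential Experiments," *Annals of Statistics*, 24, 436–448.

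Hardin, C.S. and A.D. Taylor (2008): "A Peculiar Connection Between the Axiom of Choice and Predicting the Future," *American Mathematical Monthly*, 115, 91–96.

Heifetz, A. and D. Samet (1998): "Knowledge Spaces with Arbitrarily High Rank," *Games and Economic Behavior*, 22, 260–273.

Hoover, D.N. and H.J. Keisler (1984): "Adapted Probability Distributions," *Transactions of the American Mathematical Society*, 286, 159–201.

Jacod, J. and A.V. Skorohod (1994): "Jumping Filtrations and Martingales with Finite Variation," *Séminaire de Probabilités XXVIII*.

Karni, E. (2020): "A Mechanism for the Elicitation of Second-Order Belief and Subjective Information Structure," *Economic Theory*, 69, 217–232.

Li, Y. and J. Libgober (2023): "Incentivizing Forecasters to Learn: Summarized vs. Unrestricted Advice," arXiv:2310.19147.

Savage, L.J. (1971): "Elicitation of Personal Probabilities and Expectations," *Journal of the American Statistical Association*, 66, 783–801.

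Tsirelson, B.S. (1975): "An Example of a Stochastic Differential Equation Having No Strong Solution," *Theory of Probability and Its Applications*, 20, 416–418.

Wegman, M.N. and J.L. Carter (1981): "New Hash Functions and Their Use in Authentication and Set Equality," *Journal of Computer and System Sciences*, 22, 265–279.

Yor, M. (1992): "Tsirel'son's Equation in Discrete Time," *Probability Theory and Related Fields*, 91, 135–152.

## A Proofs of Section 3

We use two standard facts about standard Borel spaces. Conditional distributions can be chosen jointly Borel in the measure and the conditioning value. A Borel kernel can be sampled by a Borel function of its argument and an independent uniform variable. We fix a default element in each space.

### A.1 Some Auxiliary Lemmas

**Lemma 1** *The conditional law of $(X,B)$ given $\mathcal F_t$ is a function of $B_{\le t}$. The law $P^B$ is determined by $B_0$, and the expert $P^B$ has the beliefs of $P$.*

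*Proof.* Let $G=\{g_1<\dots<g_k\}\subseteq D$, $G_i=\{g_i,\dots,g_k\}$ and $G_{k+1}=\varnothing$. Given $\mathcal F_{g_i}$, the sequence $B^{G_i},\dots,B^{G_{k+1}}$ is a Markov chain in which each term is drawn from the preceding one. Its conditional law is therefore a Borel function of $B^{G_i}$ that does not depend on $P$.

By induction on $|F|$, each $B^F$ with $F\subseteq G$ and $\min F=g_i$ is such a function of $B^{G_i}$. Indeed, it is the conditional law of a function of a later term of the chain.

Taking $g_1=t$, we find that the finite-dimensional distributions of $(X,B_{\ge t})$ given $\mathcal F_t$ are fixed functions of $B_t$. This proves the first two claims. The third follows from the tower property by induction on $|F|$, since $B^F$ is measurable with respect to $\sigma(B_{\le t})\subseteq\mathcal F_t$ for $t=\min F$. ∎

A *plan* is a Borel kernel $K$ from signal paths $\sigma$ to action paths such that, for every $t$, the law of $a_{\le t}$ under $K(\sigma)$ depends only on $\sigma_{\le t}$. Its payoff is $\mathbf E\int u(a,X)\,K(S)(da)$. Let $\bar v(P,u)$ be the supremum of this payoff over plans.

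**Lemma 2** *If $Q$ has the beliefs of $P$, then*

$$v(P^B,u)\le v(Q,u)\le\bar v(P^B,u)\le\bar v(P,u).$$

*Proof.* We have $Q^B=P^B$, and $B_{\le t}$ is a function of $S_{\le t}$. This gives the outer inequalities.

For the middle one, let $a$ be a strategy of $Q$, and let $K_t(b)$ be the conditional law of $a_{\le t}$ given $B_{\le t}=b_{\le t}$. By Lemma 1, $a_{\le t}$ is independent of $(X,B)$ given $B_{\le t}$. So $K_t(B)$ is also its conditional law given $(X,B)$.

Let $I(b)$ be the set of dates $t$ such that $K_r(b)$ is the marginal of $K_s(b)$ whenever $r\le s\le t$. This is an initial segment of $D$, it equals $D$ almost surely, and whether it contains $t$ depends only on $b_{\le t}$. Define $K(b)$ by Kolmogorov extension on $I(b)$, with default actions elsewhere. Then $K$ is a plan, and $K(B)$ is the law of $a$ given $(X,B)$. It has the same payoff as $a$. ∎

**Lemma 3** *Let $P_\lambda$ and $u_\lambda$ have fixed signal and action spaces, where $\lambda$ lies in a standard Borel space. If $\lambda\mapsto P_\lambda$ is Borel and $u_\lambda(a,x)$ is jointly Borel, then $v(P_\lambda,u_\lambda)$ is universally measurable in $\lambda$.*

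*Proof.* Identify each $A_t$ with a Borel subset of $[0,1]$, and treat other numbers as the default action. Let $(f_{t,j})_j$ list the simple functions of $\sigma_{\le t}$, with rational values in $[0,1]$, over a countable generating algebra. Under any law, every strategy agrees almost surely with one of the form

$$a_t=\limsup_j f_{t,i(t,j)},\qquad i\in\mathbb N^{D\times\mathbb N}.$$

The payoff of this strategy is Borel in $(\lambda,i)$. Hence each set $\{\lambda:v(P_\lambda,u_\lambda)>c\}$ is the projection of a Borel set, and so is universally measurable. ∎

### A.2 Proof of Theorem 1

By Lemma 2, it suffices to show that $v(P^B,u)\ge\bar v(P^B,u)-\gamma(P)$.

Let $\kappa_s(b)$ be a Borel version of the law of $B$ given $B_{\le s}=b_{\le s}$, concentrated on paths that agree with $b$ up to $s$. Along the path $b$,

$$q(s,t)=\kappa_s(b)\{b':b'_{\le t}=b_{\le t}\}.$$

This depends only on $b_{\le t}$, is nonincreasing in $t$, and equals 1 when $s=t$.

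**Step 1: Ranking the dates.** For countable ordinals $\beta$, define $I_0=\varnothing$ and

$$I_{\beta+1}=\{t\in D:\ q(s,t)>1/2\text{ for all }s\in D\setminus I_\beta\text{ with }s\le t\},$$

taking unions at limits. By induction, the $I_\beta$ are increasing initial segments of $D$, and "$t\in I_\beta$" is a Borel condition on $b_{\le t}$.

Take summable weights $c_t>0$. The real number $\sum_tc_t\mathbf P(t\in I_\beta)$ cannot increase strictly at every countable ordinal. So there is a countable $\beta^*$ with $I_{\beta^*+1}=I_{\beta^*}$ almost surely. Let $J=D\setminus I_{\beta^*}$.

If $J$ is empty, there is no infinite regress, because the least $\beta$ with $t_n\in I_{\beta+1}$ would decrease strictly in $n$. Conversely, by the choice of $\beta^*$, almost surely

$$\text{every }t\in J\text{ has an earlier }s\in J\text{ with }q(s,t)\le1/2. \tag{1}$$

Therefore $\gamma(P)=\mathbf P(J\ne\varnothing)$.

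**Step 2: Forecasts.** For $\beta<\beta^*$, define a path $f^\beta$ as follows. For $t\in I_\beta$, let $f^\beta_t=b_t$. For $t\notin I_\beta$, suppose there are a date $r\notin I_\beta$ and a value $z$ such that

$$\kappa_s(b)\{b':b'_t=z\}>1/2\quad\text{for all }s\notin I_\beta\text{ with }s\le r .$$

Such a $z$ is unique, and we set $f_t^\beta=z$. If there is none, use the default value. The path $f^\beta$ is Borel in $b$ and has two properties.

(a) It agrees with $b$ on $I_{\beta+1}$. To see this, take $r=t$.

(b) If $t\notin I_\beta$, then $I_\beta$ and $f^\beta$ are determined by $b_{\le t}$. Indeed, $I_\beta$ lies before $t$, and $r$ can always be replaced by $\min(r,t)$.

**Step 3: The strategy.** Fix a plan $K$ and independent uniform variables $(U_\beta)_{\beta<\beta^*}$. Suppose that actions have been defined on $I_\beta$. Use $U_\beta$ to draw an action path from $K(f^\beta)$, conditioned on those actions, and adopt it on $I_{\beta+1}\setminus I_\beta$. On $J$, take default actions.

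If $t\in I_{\beta+1}\setminus I_\beta$, property (b) applies at every stage up to $\beta$. Hence $a_t$ is a Borel function of $b_{\le t}$ and the uniform variables. We have defined a randomized strategy.

For fixed $b$, the actions on $I_\beta$ have the law prescribed by $K(b)$. This follows by transfinite induction. At successors, $K(f^\beta)$ and $K(b)$ have the same marginal on $I_{\beta+1}$, by (a) and the definition of a plan. At limits, it suffices to compare finite-dimensional distributions.

The strategy thus reproduces $K(B)$ whenever $J=\varnothing$, and loses at most $\gamma(P)$. Fixing a suitable realization of the uniform variables completes the proof. ∎

### A.3 Switches

Write $\mathcal F_1=\sigma(S)$. Consider stopping times $T_1\ge T_2\ge\cdots$ with values in $(D\setminus\{0\})\cup\{1\}$, and $\mathcal F_{T_n}$-measurable signs $\xi_n$. Let $C$ be the event that $T_n<1$ for some $n$. It belongs to every $\mathcal F_{T_n}$. We call $(T_n,\xi_n)$ a *shock sequence* if

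$$\varepsilon_n:=\mathbf P\Big(C\cap\big\{\,\big|\mathbf E[\xi_n\mid\mathcal F_{T_{n+1}}]\big|>1/2\,\big\}\Big)\to0 .$$

The expert *tracks* $\theta\in\{0,1\}^{\mathbb N}$ if there are $\mathcal F_{T_n}$-measurable signs $y_n$ for which the following event has positive probability:

$$C_\theta=C\cap\{y_n=y_{n+1}\xi_n^{\theta(n)}\text{ for all large }n\}. \tag{2}$$

**Lemma 4** *Given a shock sequence, the expert tracks at most countably many $\theta$.*

*Proof.* For each tracked $\theta$, choose signs as in (2). The event $C_\theta$ belongs to every $\mathcal F_{T_n}$. On this event,

$$y_{N+1}\prod_{n\le N}\xi_n^{\theta(n)}$$

is eventually constant in $N$. Let $M_\theta$ be its limit on $C_\theta$, and 0 elsewhere.

Suppose that $\theta$ and $\theta'$ first differ at $m$. Then $M_\theta M_{\theta'}=\xi_mG$, where $G$ is $\mathcal F_{T_{m+1}}$-measurable and $|G|$ is the indicator of $C_\theta\cap C_{\theta'}$. Therefore

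$$\mathbf E[M_\theta M_{\theta'}]\le\tfrac12\mathbf P(C_\theta\cap C_{\theta'})+\varepsilon_m,$$

and so

$$\mathbf E(M_\theta-M_{\theta'})^2\ge\mathbf P(C_\theta)-2\varepsilon_m .$$

If uncountably many $\theta$ are tracked, then for some $c>0$, uncountably many satisfy $\mathbf P(C_\theta)\ge3c$. Choose $m_0$ with $\varepsilon_m\le c$ for $m>m_0$. Uncountably many of these $\theta$ share their first $m_0$ coordinates. The corresponding $M_\theta$ are at mutual distance at least $\sqrt c$, which contradicts the separability of $L^2$. ∎

Given a list $\boldsymbol\theta=(\theta^1,\theta^2,\dots)$, take independent fair signs $\eta^j$, independent of $(X,S)$, and set

$$Y^j_n=\eta^j\prod_{m<n}\xi_m^{\theta^j(m)} .$$

Let $P_{\boldsymbol\theta}$ be the expert who observes, at date $t$, both $S_t$ and all $Y_n^j$ with $T_n\le t$. Denote his information by $\mathcal F^{\boldsymbol\theta}_t$. We claim that, for $t\in D\cup\{1\}$,

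$$\operatorname{Law}(X,S\mid\mathcal F^{\boldsymbol\theta}_t)=\operatorname{Law}(X,S\mid\mathcal F_t). \tag{3}$$

For $t=1$ this is immediate. For $t\in D$, let $N$ be the least index with $T_N\le t$; if there is none, nothing has been added. Given $(X,S)$, the signs $(Y^j_N)_j$ are independent and fair. The other added signals are computed from them and from $\xi_N,\xi_{N+1},\dots$, which are known at $t$. The conditional law of the added signals thus depends only on $S_{\le t}$, which proves (3).

By (3) and induction on $|F|$, the expert $P_{\boldsymbol\theta}$ has the beliefs of $P$. Since stopping times take countably many values, (3) also holds at each $T_n$. So $(T_n,\xi_n)$ remains a shock sequence for $P_{\boldsymbol\theta}$.

**Lemma 5** *Let $(u_\theta)$ be a jointly Borel family of decision problems. Suppose there are numbers $w$ and $\delta$ such that, for every $\boldsymbol\theta$,*

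- *$v(P_{\boldsymbol\theta},u_{\theta^1})\ge w$, and*
- *$v(P_{\boldsymbol\theta},u_\theta)\le w-\delta$ whenever $P_{\boldsymbol\theta}$ does not track $\theta$.*

*Then the beliefs of $P$ conceal $\delta$.*

*Proof.* Draw the $\theta^j$ independently and uniformly, and let

$$P^+=P_{(\theta^1,\theta^2,\dots)},\qquad P^-=P_{(\theta^2,\theta^3,\dots)} .$$

Condition 1 of Definition 3 holds. All the values below are measurable by Lemma 3.

Given $\theta^2,\theta^3,\dots$, Lemma 4 shows that $P^-$ tracks $\theta^1$ with probability zero. This gives condition 2, with $u=u_{\theta^1}$.

For any protocol, $v(P^+,\Pi)\ge v(P^-,\Pi)$. The two sides are bounded and have the same distribution, so they are almost surely equal. This is condition 3. ∎

### A.4 Proof of Theorem 2

We may replace $P$ by $P^B$. We keep the notation of Appendix A.2.

**Step 1: Stopping times.** Almost surely, $\kappa_r(B)=\int\kappa_s(b')\,\kappa_r(B)(db')$ for all $r\le s$. Hence

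$$q(r,t)=q(r,s)\,q(s,t)\le q(s,t)\qquad\text{for }r\le s\le t. \tag{4}$$

Let the finite sets $D_m$ increase to $D$, and let $\tau_m=\min(J\cap D_m)$, with $\min\varnothing=1$. These are nonincreasing stopping times. They are positive because $0\in I_1$. The event that some $\tau_m$ is less than 1 is $C=\{J\ne\varnothing\}$.

By (1) and (4), almost surely on $\{\tau_m<1\}$, we have $q(\tau_{m'},\tau_m)\le1/2$ for all large $m'$. We can therefore choose a subsequence $T_n=\tau_{m_n}$ such that the events

$$C_n=\{T_n<1,\ q(T_{n+1},T_n)\le1/2\}$$

satisfy $\mathbf P(C\setminus C_n)\to0$.

**Step 2: Shocks.** Let $V_n\in[0,1]$ be a one-to-one Borel code of $(T_n,B_{\le T_n})$, and let $\mu_n$ be its conditional law given $\mathcal F_{T_{n+1}}$. On $\{T_n<1\}$, we have $\mu_n\{V_n\}=q(T_{n+1},T_n)$.

Let $E_n$ be the event that $\mu_n$ has an atom of mass greater than $1/2$. The event $C\cap E_n$ belongs to $\mathcal F_{T_{n+1}}$. On it, the atom is realized with conditional probability greater than $1/2$, and then $C_n$ fails. Hence

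$$\mathbf P(C\cap E_n)\le2\,\mathbf P(C\setminus C_n)\to0 .$$

Let $z_n$ be the least number with $\mu_n[0,z_n]\ge1/4$. Outside $E_n$, we also have $\mu_n[0,z_n]\le3/4$. Set $\xi_n=1$ if $V_n\le z_n$, and $\xi_n=-1$ otherwise. Then $(T_n,\xi_n)$ is a shock sequence.

**Step 3: Decision problems.** By verifiability, $C$, $T_n$ and $\xi_n$ are almost surely Borel functions of $X$. In the problem $u_\theta$, the action at each date is a sequence of signs. Let $y_n$ be the $n$-th sign chosen at date $T_n$, with $y_n=1$ if $T_n=1$. The payoff is the indicator of the event (2), computed from the actions and $X$.

The expert $P_{\boldsymbol\theta}$ earns $\mathbf P(C)=\gamma(P)$ in $u_{\theta^1}$ by copying $Y^1$. He earns 0 in $u_\theta$ if he does not track $\theta$. By Lemma 5, the beliefs of $P$ conceal $\gamma(P)$. The formula follows from Theorem 1 and the remark after Definition 3. ∎

### A.5 Proof of Theorem 3

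Fix dates $t_1>t_2>\cdots$ in $D$ and an integer $\nu\ge2$.

**Step 1: Signals.** Let $\mathbb F_n$ be the field with $2^{n+\nu}$ elements. Draw *keys* $k_n=(r_n,r_n')$ uniformly from $\mathbb F_n^2$, and fair signs $\xi_n$, all independently. Write $w_n=(k_n,\xi_n)$.

Since $2(n+1+\nu)+1\le3(n+\nu)$, there is for each $n$ an injection

$$(e_1,e_2,e_3):\mathbb F_{n+1}^2\times\{\pm1\}\to\mathbb F_n^3 .$$

Define

$$H_n\big((r,r'),w\big)=r'+e_1(w)r+e_2(w)r^2+e_3(w)r^3 .$$

At $t_{n+1}$, the expert $P$ observes $w_{n+1}$ and the *tag* $h_{n+1}=H_n(k_n,w_{n+1})$. At $t_1$ he observes $w_1$. He receives nothing at other dates. The outcome, specified in Step 4, depends on the signals only through $k_1$.

His information at $t_{n+1}$ is generated by $(w_m)_{m>n}$ and $h_{n+1}$. The term $r_n'$ makes that tag uniform given $(w_m)_{m>n}$, $r_n$ and $\xi_n$. So $r_n$ and $\xi_n$ are independent of $\mathcal F_{t_{n+1}}$. In particular, $(t_n,\xi_n)$ is a shock sequence. By (3), $r_n$ is also independent of $\mathcal F_{t_{n+1}}^{\boldsymbol\theta}$.

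**Step 2: Menus.** In the problem $u_\theta$, the action at $t_n$ consists of a claimed value $\hat w_n=(\hat k_n,\hat\xi_n)$, a sign $y_n$ and, if $n\ge2$, a claimed tag $\hat h_n$. The menu at $t_n$ consists of the actions satisfying

$$\hat h_{n+1}=H_n(\hat k_n,\hat w_{n+1}),\qquad y_n=y_{n+1}\hat\xi_n^{\theta(n)} . \tag{5}$$

Each menu is nonempty. Say that the expert *succeeds* if (5) holds for all $n$ and $\hat k_1=k_1$. In $u_{\theta^1}$, the expert $P_{\boldsymbol\theta}$ always succeeds by reporting his signals and choosing $y_n=Y_n^1$.

**Step 3: Forgeries.** Fix any strategy of $P_{\boldsymbol\theta}$. A *forgery at $n$* is the event that $\hat w_{n+1}\ne w_{n+1}$ and $\hat h_{n+1}=H_n(k_n,\hat w_{n+1})$. On this event,

$$\sum_{i=1}^3\big(e_i(\hat w_{n+1})-e_i(w_{n+1})\big)\,r_n^i=\hat h_{n+1}-h_{n+1} .$$

So $r_n$ is a root of a nonconstant polynomial of degree at most 3, whose coefficients are known at $t_{n+1}$. This has probability at most $3\cdot2^{-n-\nu}$. Summing over $n$, the probability of any forgery is at most $3\cdot2^{-\nu}$.

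Suppose that the expert succeeds without a forgery. If $\hat k_n=k_n$, then (5) gives $\hat w_{n+1}=w_{n+1}$. By induction from $\hat k_1=k_1$, we get $\hat w_n=w_n$ for all $n\ge2$. Thus $y_n=y_{n+1}\xi_n^{\theta(n)}$ for all $n\ge2$. If the expert does not track $\theta$, this has probability zero. He then succeeds with probability at most $3\cdot2^{-\nu}$.

**Step 4: Outcomes.** For the finite case, let $X=k_1$, and let the final security pay 1 if $X=\hat k_1$ and 0 otherwise. Lemma 5 applies with $\delta=1-3\cdot2^{-\nu}$, and $\nu$ can be arbitrarily large.

For the binary case, take $\nu=2$, so that $k_1$ has 64 values. Let $\rho$ map them bijectively onto $\{0,1/63,\dots,1\}$. Given the signals, let $X=1$ with probability $\rho(k_1)$, and $X=0$ otherwise. The final security pays $1-(X-\rho(\hat k_1))^2$.

Conditional on all signals, success yields $1-\rho(k_1)(1-\rho(k_1))\ge3/4$. A wrong final key yields at least $63^{-2}$ less, and a violated menu yields 0. An expert who does not track $\theta$ fails with probability at least $1/4$. Lemma 5 applies with $\delta=\frac14\cdot63^{-2}>2^{-14}$. ∎

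### A.6 Proof of Corollary 1

Suppose that $D$ is well ordered. Then $\gamma=0$ for all experts, and Theorem 1 gives conditions 2 and 3.

Let $P\succeq Q$ have different beliefs. Let $u$ be the problem obtained from $\Pi^*$ by fixing the initial message at the truthful report of $Q$. That message is false for $P$, so

$$v(P,\Pi^*)>v(P,u)\ge v(Q,u)=v(Q,\Pi^*).$$

Together with condition 2, this gives condition 4 for $\phi=v(\cdot,\Pi^*)$. It also shows that equivalent experts have the same beliefs. So condition 5 holds for $\Phi(P)=B_0$, which is Borel because conditional distributions can be chosen jointly Borel.

Suppose now that $D$ is not well ordered. Use the binary construction of Theorem 3 on two points of $\mathcal X$. Conditions 2 and 3 fail directly.

If $\phi$ satisfied condition 4, take countably many lists along which $\phi(P_{\boldsymbol\theta})$ approaches its supremum, and merge them into one list. The resulting expert is at least as well informed as each of the others, so he attains the supremum. By Lemma 4, there is a $\theta$ that he does not track. Adding it at the front of his list makes him strictly better informed, so $\phi$ rises. This is a contradiction.

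If $\Phi$ satisfied condition 5, then $\Phi(P_{\boldsymbol\theta})$ would be a Borel function of the i.i.d. sequence $\boldsymbol\theta$, invariant under finite permutations. By the Hewitt–Savage zero–one law, it would be almost surely constant. Then $\Phi(P^+)=\Phi(P^-)$ almost surely, although $P^+$ and $P^-$ are almost surely not equivalent. ∎

## B Proof of Theorem 4

Let $Q$ have the beliefs of $P$. We show that $v(Q,u)=\bar v(P,u)$ for all $u$. This applies in particular to $Q=P^B$, so it proves both claims. Lemma 2 gives $v(Q,u)\le\bar v(P,u)$.

**Step 1: Grids.** Fix $\delta\in(0,1)$. Choose $G=\{0=g_0<\dots<g_m\}\subset D$ with $g_{i+1}-g_i\le\delta$ for all $i$, where $g_{m+1}=1$. Call $D\cap[g_i,g_{i+1})$ the $i$-th block.

Let $v_G$ denote the value when all actions in the $i$-th block must be chosen at $g_i$. This is a decision problem on the finite calendar $G$, where $\gamma=0$. By Theorem 1,

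$$v(Q,u)\ge v_G(Q,u)=v_G(P,u).$$

**Step 2: Looking ahead.** Fix a plan $K$ for $P$. Under $K$, the law of the actions before $g_{i+1}$ depends only on the path up to $g_{i+1}$. Draw the blocks successively from their conditional distributions, and then fix a suitable realization of the randomization.

We obtain a Borel map $\alpha$ from paths to action paths with two properties. Its $i$-th block depends only on the path up to $g_{i+1}$, and $\mathbf E\,u(\alpha(Z),X)$ is at least the payoff of $K$.

**Step 3: Delay.** Let $L$ be an independent process with law $\Lambda$, and set

$$Z^\delta_t=L_{\min(t,\delta)}+Z_{\max(t-\delta,0)} .$$

The path of $Z^\delta$ up to $g_{i+1}$ is determined by $L$ and the path of $Z$ up to $g_i$. Hence $v_G(P,u)\ge\mathbf E\,u(\alpha(Z^\delta),X)$.

Let $f$ be the density of $\operatorname{Law}(X,Z)$ with respect to $\operatorname{Law}(X)\otimes\Lambda$. Write $\mathbf E_0$ for expectation when $X$, $Z$ and $L$ are independent and $Z$ has law $\Lambda$. Under this measure $Z^\delta$ also has law $\Lambda$, because increments are stationary and independent. Therefore

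$$
\begin{aligned}
\mathbf E\,u(\alpha(Z^\delta),X)&=\mathbf E_0\big[f(X,Z)\,u(\alpha(Z^\delta),X)\big],\\
\mathbf E\,u(\alpha(Z),X)&=\mathbf E_0\big[f(X,Z^\delta)\,u(\alpha(Z^\delta),X)\big].
\end{aligned}
$$

Combining the three steps and taking the supremum over $K$,

$$v(Q,u)\ge\bar v(P,u)-\mathbf E_0\big|f(X,Z)-f(X,Z^\delta)\big| .$$

The last term tends to 0 with $\delta$. If $f$ is a bounded continuous function of $x$ and finitely many values of the path, this holds because $Z_t^\delta\to Z_t$ in probability. Such functions are dense in $L^1$, and $(X,Z)$ and $(X,Z^\delta)$ have the same law under $\mathbf E_0$. The convergence therefore holds for every integrable $f$. ∎
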